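# Generalisation of RLHF with No Trade-off between Prompts, Rollouts and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) spends prompts, rollouts and labels, and it is natural to expect that saving one of them costs more of another. We prove that, in the minimax sense, this does not happen. Fix any finite reward class $\mathcal R$, any feedback model and any KL coefficient, and suppose the reference policy covers the optimal policy with coefficient $C$. Suppose $m$ labels give regret $\varepsilon$ to a learner that knows the prompt distribution and the reference policy and may query anywhere. Then the same $m$ labels give regret $O(\varepsilon)$ with only $\tilde O(\log|\mathcal R|/\varepsilon)$ prompts and $C$ rollouts per prompt. Both sampling budgets are optimal up to logarithms for the worst class. The result follows from a generalisation bound that converts arbitrary decisions on the training rollouts into a policy, at a constant-factor loss and with no coverage multiplier. We treat the special cases of Bradley–Terry labels, bounded eluder dimension and infinite classes. The theory determines (1) a threshold for clipping the policy's log ratio and (2) a joint allocation of all three budgets.

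## 1 Introduction

An RLHF pipeline draws prompts, generates rollouts from a reference policy, and asks for labels on some of them. Tang, Chen and He (2026) bound the error in evaluating the resulting policy by a sampling term, a reward shift term and a clipping term. They derive a rule for dividing an evaluation budget between prompts and rollouts, and leave the allocation of preference labels open.

This paper addresses the question behind that rule: which combinations of $n$ prompts, $N$ rollouts and $m$ labels suffice to *learn* a near-optimal policy? Two difficulties arise.

*Adaptive labelling.* A label-efficient learner inspects all its rollouts before choosing what to label. Its decision on one prompt therefore depends on every other prompt, and need not come from any small policy class. Standard generalisation bounds do not cover such decisions.

*Reward shift.* Training sees a few rollouts per prompt, whereas the deployed policy can reach any response. A change of measure multiplies the training error by a coverage coefficient. This would destroy a label bound that was free of coverage.

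We overcome both difficulties. Let $\mathfrak M(n,N,m)$ be the minimax KL-regularised regret under the three budgets. Let $\mathfrak M_\infty(m)$ be the minimax regret when only labels are limited. With $d=\max\{1,\log|\mathcal R|\}$, we prove for every reward class and feedback model that

$$
\mathfrak M_\infty(m)\;\le\;\mathfrak M(n,N,m)\;\le\;c\,\mathfrak M_\infty(m)+\tilde O\Big(\frac dn+\frac{Cd}{N}\Big),
$$

where $c$ is a universal constant. The last term involves neither $m$ nor the KL coefficient. It decays at the fast rate even when the label term decays as $m^{-1/2}$, and it cannot be improved beyond logarithms.

The proof is a black-box reduction. Any label-efficient method, including one that enumerates all responses, can be run on a small sample and then converted into a deployable policy.

The theory has two practical implications. (1) *Clipping threshold*: with $K$ rollouts per prompt, the policy's log ratio should be capped at $\log K+O(1)$. (2) *Budget allocation*: one can take $K=C$ and fix the number of prompts without regard to the label budget.

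## 2 Related Work

**Sample complexity of RLHF.** Finite-sample guarantees are known for offline and online RLHF (Zhu et al., 2023; Xiong et al., 2024; Huang et al., 2025a). Zhao et al. (2025) obtain logarithmic regret under bounded eluder dimension. These analyses draw a new prompt for each label, and the exploratory algorithms optimise over the whole response space.

**Separating the budgets.** The closest work is Foster et al. (2025), who count labels and calls to the reference policy separately. For linear softmax policies, they show that coverage is needed in the number of calls but not in the number of labels. Their number of calls is $C$ times a polynomial in the dimension, $1/\beta$ and $1/\varepsilon$, where $\beta$ is the KL coefficient. Hanna et al. (2023) and Brunskill et al. (2026) study unknown context distributions in linear bandits. Our theorem needs no linear structure, preserves the optimal label complexity of each class, and uses $\tilde O(Cd/\varepsilon)$ calls. Cheng et al. (2026) study rollout allocation empirically.

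**Learning from demonstrations.** Multiplicative weights over rewards is due to Syed and Schapire (2007), and Joshi et al. (2025) obtain fast rates with it. Section 4.3 adapts their method. Their statistical guarantees do not cover demonstrations that depend on the entire sample. Lemma 3 removes this obstacle. It uses the subsampling idea from the margin theory of Schapire et al. (1998).

**Clipping and listwise losses.** Truncated density ratios appear in Ionides (2008) and Block and Polyanskiy (2023). Huang et al. (2025b) estimate a normaliser and then apply rejection sampling, as we do in Section 6.1. Softmax losses on sampled groups are studied by Ma and Collins (2018) and Qu et al. (2026). We are not aware of an earlier comparison like Lemma 1, which has a universal constant already at $K=C$.

## 3 Preliminaries

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. The notation $\tilde O$ hides logarithmic factors.

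**RLHF.** The prompt space $\mathcal X$ and response space $\mathcal Y$ are countable. Prompts follow $\rho$, the reference policy is $\pi_{\rm ref}$, and $\beta>0$. The target reward $r^\star$ belongs to a known finite class $\mathcal R\subset[0,1]^{\mathcal X\times\mathcal Y}$. For a reward $r$, the objective

$$
J^r(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}\Big[r(x,y)-\beta\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\Big]
$$

is maximised by $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. The regret is

$$
\mathrm{Reg}_r(\pi)=J^r(\pi_r)-J^r(\pi)=\beta\,\mathbb E_x\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_r(\cdot|x)\big).
$$

Put $w_r=\pi_r/\pi_{\rm ref}$. We say that $r$ has *coverage* $C$ if $w_r\le C$. The uncovered mass at level $K$ is

$$
T_r(K)=\Pr_{x\sim\rho,\,y\sim\pi_r(\cdot|x)}\big(w_r(x,y)>K\big).
$$

**Groups.** Fix an integer $K\ge2$. A *group* $z=(x,y_1,\dots,y_K)$ consists of a prompt $x\sim\rho$ and $K$ independent rollouts from $\pi_{\rm ref}(\cdot|x)$. A *decision* on $z$ is a probability vector $q$ on $[K]$. A score $s:\mathcal X\times\mathcal Y\to[0,1]$ gives the decision $p_s(z)$, with $p_s(z)_j\propto e^{s(x,y_j)/\beta}$. The *group regret* of a decision, and its population value for a score, are

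$$
L_r(q,z)=\beta\,\mathrm{KL}(q\,\|\,p_r(z)),\qquad \mathcal L_r(s)=\mathbb E_z\,L_r(p_s(z),z).
$$

**Clipped policies.** For a score $s$ and a threshold $\tau>0$, define

$$
\pi_s^\tau(y|x)=\pi_{\rm ref}(y|x)\exp\Big(\min\Big\{\tau,\ \frac{s(x,y)-\lambda(x)}{\beta}\Big\}\Big),
$$

where $\lambda(x)$ makes the total mass equal to one. The clip acts on the log ratio of the policy. The regret is always measured with the exact KL penalty.

**Budgets.** A *feedback model* specifies a set of allowed queries $(x,\mathbf y)$, where $\mathbf y$ is a tuple of responses. It also specifies an arbitrary law $F_r(\cdot|x,\mathbf y)$ for the label under each $r$. Labels are conditionally independent, including those of repeated queries. Examples are pairwise comparisons, rankings and noisy scores.

We take $\mathcal X=\mathcal X_0\times\mathbb N$, where rewards and feedback ignore the second coordinate, called the *tag*. This allows one prompt to occur with several reference distributions, as with varying action sets in contextual bandits. Theorem 1 does not use tags.

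A *budgeted learner* draws at most $n$ prompts. It draws at most $N$ rollouts at these prompts, and requests at most $m$ labels on those rollouts, all adaptively. It outputs a rule that maps $(x,\pi_{\rm ref}(\cdot|x))$ to a distribution over responses. Section 6.1 shows that our rule can be run by sampling alone.

For an integer $C\ge2$, define

$$
\mathfrak M(n,N,m)=\inf_{\text{learner}}\ \sup_{\rho,\ \pi_{\rm ref},\ r^\star\in\mathcal R\text{ with coverage }C}\ \mathbb E\,\mathrm{Reg}_{r^\star}(\hat\pi).
$$

An *informed learner* is told $\rho$ and $\pi_{\rm ref}$, and may make $m$ queries anywhere in their supports. Its minimax risk over the same instances is $\mathfrak M_\infty(m)$. Both risks depend on $\mathcal R$, $F$, $\beta$ and $C$.

## 4 Main Results

We pass from the regret of a policy to its population group regret, and from there to the empirical group regret. Complete proofs are in Appendix C.

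### 4.1 Reward Shift and Clipping Error Bound

**Lemma 1 (From groups to policies).** Let $r,s$ take values in $[0,1]$, and let $1000K\le e^\tau\le4000K$, where $\tau$ may depend on $x$. Then

$$
\mathrm{Reg}_r(\pi_s^\tau)\lesssim\mathcal L_r(s)+T_r(K).
$$

**Proof sketch.** We split the KL divergence into a Hellinger part and a large-log-ratio part. The first is detected by pairs of rollouts within a group, and the second by single rollouts. A clipped response dominates its group with constant probability, so the group regret also controls the clipped mass.

**Remark 1.** The lemma is false without clipping. Let $r=s=1/2$ except at one response of reference mass $\eta\le1/2$, where $r=0$ and $s=1$. Then $T_r(K)=0$ and $\mathcal L_r(s)\le2K\eta$. However, the regret of the unclipped policy $\pi_s$ tends to $1/2$ as $\beta\to0$.

### 4.2 Sampling Error Bound

For a distribution $\mu$ on $\mathcal R$, let $r_\mu=\sum_r\mu(r)\,r$. The Bayes regret of a group is

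$$
g_\mu(z)=\min_q\sum_r\mu(r)L_r(q,z).
$$

By Lemma 6 in Appendix B, the minimiser is $p_{r_\mu}(z)$ and $0\le g_\mu\le1$.

**Lemma 2 (Subsampling the prior).** Let $\hat\mu$ be the empirical distribution of $k\ge8$ independent draws from $\mu$. For every $z$ and $\beta$,

$$
\mathbb E\,g_{\hat\mu}(z)\ge\frac12\,g_\mu(z)-\frac{16\log K}{k}.
$$

For $\delta\in(0,1)$, put

$$
\Gamma=\frac{d\log K\,\log(2n)+\log(1/\delta)}{n}.
$$

**Lemma 3 (Uniform bound on Bayes regret).** There is a universal constant $c_1\ge1$ with the following property. With probability at least $1-\delta$ over independent groups $z_1,\dots,z_n$, every $\mu$ satisfies

$$
\mathbb E_z\,g_\mu(z)\le c_1\Big(\frac1n\sum_{i=1}^ng_\mu(z_i)+\Gamma\Big).
$$

**Proof sketch.** By Lemma 2, Bayes regret of size $\gamma$ is witnessed by about $\log K/\gamma$ sampled rewards. A union bound over witnesses costs $d\log K/(\gamma n)$ in probability. These groups contribute only $\gamma$ to the mean, so $\gamma$ cancels. We then sum over dyadic values of $\gamma$.

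**Remark 2.** The priors form a simplex of dimension $|\mathcal R|-1$, but the bound pays only for $\log|\mathcal R|$. Uniformity over priors is what allows the training decisions to be arbitrary.

### 4.3 Converting Decisions into a Policy

Let $S=(z_1,\dots,z_n)$ and $S'=(z'_1,\dots,z'_n)$ be independent samples of groups. Suppose we have decisions $q_1,\dots,q_n$ on $S$. Their empirical regret under $r$ is

$$
\hat L_r(q)=\frac1n\sum_{i=1}^nL_r(q_i,z_i).
$$

The following procedure uses no labels.

1. Set $B_r=c_1(\hat L_r(q)+\Gamma)$ and $\mathcal R_0=\{r\in\mathcal R:B_r\le2\}$. If $\mathcal R_0$ is empty, output $\pi_{\rm ref}$. Otherwise set $\omega_1(r)=1$ on $\mathcal R_0$.
2. For $t=1,\dots,n$, let $\mu_t\propto\omega_t$ and $s_t=r_{\mu_t}$. For each $r\in\mathcal R_0$, update
$$
\omega_{t+1}(r)=\omega_t(r)\Big(1+\frac{L_r(p_{s_t}(z'_t),z'_t)-B_r}{4}\Big).
$$
3. Output $\hat\pi=\frac1n\sum_t\pi_{s_t}^\tau$, with $\tau=\log(1000K)$.

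**Lemma 4 (Reward averaging).** Fix $S$ in the event of Lemma 3, and fix any $q$. With probability at least $1-2\delta$ over $S'$, every $r\in\mathcal R_0$ satisfies

$$
\frac1n\sum_{t=1}^n\mathcal L_r(s_t)\le6B_r+\frac{20\,(d+\log(1/\delta))}{n}.
$$

**Proof sketch.** Lemma 3 makes the total weight a supermartingale. A reward whose regret persistently exceeded its allowance $B_r$ would acquire too much weight.

### 4.4 Data-Dependent Generalisation Bound

**Theorem 1 (Generalisation of arbitrary decisions).** Let the decisions $q$ depend in any way on $S$ and on other information independent of $S'$. With probability at least $1-3\delta$, simultaneously for all $r\in\mathcal R$,

$$
\mathrm{Reg}_r(\hat\pi)\ \lesssim\ \underbrace{\hat L_r(q)}_{\text{training regret}}+\underbrace{\frac{d\log K\,\log(2n)+\log(1/\delta)}{n}}_{\text{sampling error}}+\underbrace{T_r(K)}_{\text{clipping error}} .
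$$

**Remark 3.** The theorem holds for every $\rho$, $\pi_{\rm ref}$ and $\beta$. It has no complexity term for the method that chose $q$, and no coverage coefficient multiplies the training regret. The last term concerns the optimal policy alone. It vanishes under coverage $K$. By Markov's inequality, it is always at most $\mathbb E_{\pi_r}[w_r]/K$, the squared $\chi^2$ coverage coefficient of $\pi_r$ divided by $K$.

### 4.5 Minimax Bounds

**Theorem 2 (The three budgets decouple).** For every finite class $\mathcal R$, every feedback model, all $\beta>0$, all integers $C\ge2$ and all $n,N,m\ge1$,

$$
\mathfrak M_\infty(m)\ \le\ \mathfrak M(n,N,m)\ \lesssim\ \mathfrak M_\infty(m)+d\log C\,\log(2n)\Big(\frac1n+\frac CN\Big).
$$

**Proof sketch.** With $K=C$, the sample $S$ is itself a fully known instance with coverage $C$. We run the best informed learner on it and apply Theorem 1.

**Theorem 3 (Both sampling terms are necessary).** Let $D\ge1$, $C\ge2$ and $\beta\le1/(4\log C)$. There is a class with $|\mathcal R|=2^D$ such that, for all $n,N,m$,

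$$
\mathfrak M(n,N,m)\gtrsim\min\Big\{1,\ \frac Dn+\frac{CD}{N}\Big\}.
$$

This holds for every feedback model in which a label depends on $r$ only through the rewards of the queried responses.

**Remark 4.** Theorem 2 does not require knowing the value of $\mathfrak M_\infty$. Any label bound for informed learners transfers to budgeted learners. The comparison is between worst cases over $\rho$ and $\pi_{\rm ref}$, for each fixed class and feedback model.

## 5 Special Cases

Write $\mathcal E=d\log C\,\log(2n)\,(1/n+C/N)$ for the sampling term of Theorem 2.

### 5.1 Bradley–Terry Labels

Here $y$ is preferred to $y'$ with probability $1/(1+e^{r(x,y')-r(x,y)})$.

**Corollary 1.** For every finite class,

$$
\mathfrak M(n,N,m)\lesssim\min\Big\{\sqrt{\frac{Cd}{m}},\ \frac{Cd}{\beta m}\Big\}+\mathcal E .
$$

The labels can be chosen non-adaptively. For small $\beta$, this method uses $O(Cd/\varepsilon^2)$ labels but only $\tilde O(d/\varepsilon)$ prompts.

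### 5.2 Bounded Eluder Dimension

Suppose a label is the reward plus centred $1$-sub-Gaussian noise. Zhao et al. (2025, Theorem 4.1) show that, with probability $1-\delta$, their algorithm KL-UCB has cumulative regret $O(\beta^{-1}d_E\log(|\mathcal R|m/\delta))$ over $m$ rounds. Here $d_E$ is their eluder dimension of $\mathcal R$ at horizon $m$.

**Corollary 2.** Under this feedback,

$$
\mathfrak M(n,N,m)\lesssim\frac{d_E\,(d+\log m)}{\beta m}+\frac1m+\mathcal E .
$$

Thus a label bound free of coverage is attained with $\tilde O(Cd/\varepsilon)$ calls to the reference policy. This extends the separation of Foster et al. (2025) to nonlinear rewards.

### 5.3 Infinite Classes

**Corollary 3.** Theorems 1 and 2 hold for an infinite class $\mathcal R$ with $d=\max\{1,\log|\mathcal R'|\}$, where $\mathcal R'\subset\mathcal R$ is any finite $1/n$-net in the supremum norm.

## 6 Practical Implications

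### 6.1 Clipping Threshold

Theorem 1 sets $\tau=\log K+O(1)$, whatever the values of $\beta$, $n$ and $m$. The normaliser $\lambda(x)$ need not be computed exactly.

**Corollary 4 (Deployment by sampling).** There is a policy that satisfies the bound of Theorem 1 and answers each prompt using $O(K\log(2n))$ rollouts from $\pi_{\rm ref}$.

These deployment rollouts are separate from the training budget $N$.

### 6.2 Budget Allocation across Prompts, Rollouts and Labels

Let the total cost be $n\,c_{\rm prefill}+N\,c_{\rm decode}+m\,c_{\rm label}$. Let $m_\infty(\varepsilon)$ be the least $m$ with $\mathfrak M_\infty(m)\le\varepsilon$. The next statement is immediate from Theorems 2 and 3.

**Corollary 5 (Joint allocation).** With $C$ rollouts per prompt, regret $O(\varepsilon)$ is attained at cost

$$
c_{\rm label}\,m_\infty(\varepsilon)+\tilde O(d/\varepsilon)\,(c_{\rm prefill}+C\,c_{\rm decode}).
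$$

Every learner with worst-case regret at most $\varepsilon$ pays the first term. In the setting of Theorem 3, with $\varepsilon$ below a universal constant, it also pays the second up to logarithmic factors.

**Remark 5.** For evaluating a fixed policy, Tang et al. (2026) obtain $K=\max\{1,(c_{\rm prefill}/c_{\rm decode})^{2/3}\}$. For learning, coverage sets the group size, and one allocation serves all price ratios.

## 7 Conclusions

For every finite reward class and feedback model, the minimax label performance of a fully informed learner is attained, up to a constant factor in regret, with $\tilde O(\log|\mathcal R|/\varepsilon)$ prompts and $C$ rollouts per prompt.

Three limitations remain. The sampling terms in Theorems 2 and 3 differ by a factor $\log C\log(2n)$, and particular classes may need fewer prompts than the worst one. The conversion takes time linear in $|\mathcal R|$. The universal constants are large and have not been optimised.

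## A Notation

| Symbol | Meaning |
|---|---|
| $n,N,m$ | Numbers of prompts, rollouts and labels |
| $K$, $C$ | Group size and coverage coefficient |
| $p_s(z)$, $\pi_s^\tau$ | Softmax decision and clipped policy of a score $s$ |
| $L_r,\ \hat L_r,\ \mathcal L_r$ | Regret on one group, on the sample, and in population |
| $g_\mu$ | Bayes regret of a group under the prior $\mu$ |
| $\mathbb E[f;A]$ | $\mathbb E[f\mathbf 1_A]$ |

## B Definitions and Lemmas

We use the Paley–Zygmund inequality in the form $\Pr(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$ for $Z\ge0$.

**Lemma 5 (Lower tail).** Let $X_1,\dots,X_n\in[0,b]$ be adapted to a filtration. With probability at least $1-e^{-u}$,

$$
\sum_t\mathbb E_{t-1}X_t\le2\sum_tX_t+2bu .
$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\sum_t\big(\mathbb E_{t-1}X_t/(2b)-X_t/b\big)$ has mean at most one. Apply Markov's inequality. ∎

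**Lemma 6 (Softmax facts).** Let $r,s$ take values in $[0,1]$. Let $o\le2$ be the difference between the largest and smallest values of $s-r$ on a group $z$.

(a) We have $|\log p_s(z)_j-\log p_r(z)_j|\le o/\beta$ and $L_r(p_s(z),z)\le\min\{o,\ o^2/(8\beta)\}$.

(b) Let $G_j=\prod_rp_r(z)_j^{\mu(r)}$. Then $g_\mu(z)=-\beta\log\sum_jG_j\in[0,1]$, and the minimum is attained at $p_{r_\mu}(z)$.

(c) Every clipped policy has regret at most $2$ at every prompt. So do $\pi_{\rm ref}$ and all mixtures of these policies.

*Proof.* (a) With $e=s-r$, we have $p_r=p_s\,e^{-e/\beta}/\mathbb E_{p_s}e^{-e/\beta}$. This gives the first bound, and hence $L_r\le o$. It also gives $\mathrm{KL}(p_s\|p_r)=\log\mathbb E_{p_s}e^{-(e-\mathbb E_{p_s}e)/\beta}$, to which Hoeffding's lemma applies.

(b) Since $G\propto p_{r_\mu}(z)$,

$$
\sum_r\mu(r)L_r(q,z)=\beta\,\mathrm{KL}(q\|p_{r_\mu}(z))-\beta\log\sum_jG_j .
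$$

The last term equals $\sum_r\mu(r)V(r)-V(r_\mu)$, where $V(r)=\beta\log\big(K^{-1}\sum_je^{r(x,y_j)/\beta}\big)\in[0,1]$. It is therefore at most one. It is nonnegative because it is a minimum of nonnegative quantities.

(c) The density of $\pi_s^\tau$ with respect to $\pi_{\rm ref}$ has mean one and varies by a factor of at most $e^{1/\beta}$. It therefore lies in $[e^{-1/\beta},e^{1/\beta}]$. The same holds for $w_r$, so the log ratio of the two policies is at most $2/\beta$. Mixtures follow by convexity. ∎

## C Proofs

### C.1 Reward Shift and Clipping Error

*Proof of Lemma 1.* Fix $x$. Expectations are under $\nu=\pi_{\rm ref}(\cdot|x)$. Write

$$
M=e^\tau,\qquad u=e^{(s-\lambda)/\beta},\qquad v=\min\{M,u\},\qquad w=w_r .
$$

Then $\mathbb Ev=\mathbb Ew=1$. Put $\theta=\mathbb E[w;\,w>K]$.

For independent $y_1,\dots,y_K\sim\nu$, write $u_j=u(y_j)$, and similarly $v_j,w_j$. Let

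$$
U=\sum_ju_j,\quad W=\sum_jw_j,\quad a_j=\frac{u_j}U,\quad b_j=\frac{w_j}W,\quad \kappa=\mathbb E\,\mathrm{KL}(a\|b).
$$

We must show $\beta\,\mathbb E[v\log(v/w)]\lesssim\beta\kappa+\theta$. Averaging over $x$ then gives the lemma.

If $\theta>1/2$, this follows from Lemma 6(c). If $\theta>0$, then $e^{1/\beta}>K\ge2$, so $\beta<2$. It therefore suffices to prove

$$
\mathbb E[v\log(v/w)]\lesssim\kappa+\theta\qquad\text{when }\theta\le1/2. \tag{1}
$$

Let $\varphi(t)=t-1-\log t$, which is nonnegative and decreasing on $(0,1]$. By symmetry,

$$
\kappa=K\,\mathbb E[a_1\varphi(b_1/a_1)],\qquad \mathbb E[v\log(v/w)]=\mathbb E[v\,\varphi(w/v)].
$$

*Step 1: the other rollouts.* Let $E_1$ be the event that $\sum_{j\ge2}u_j\le40K$ and $\sum_{j\ge2}w_j\ge K/8$. It is independent of $y_1$.

Since $M>40K$, the inequality $\sum_{j\ge2}u_j>40K$ implies $\sum_{j\ge2}v_j>40K$. By Markov's inequality, this has probability at most $1/40$.

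The variable $Z=\sum_{j\ge2}w_j\mathbf 1\{w_j\le K\}$ has mean $(K-1)(1-\theta)\ge K/4$. Also, $\mathbb EZ^2\le(\mathbb EZ)^2+K\,\mathbb EZ\le5(\mathbb EZ)^2$. By Paley–Zygmund, $\Pr(Z\ge K/8)\ge1/20$.

Hence $\Pr(E_1)\ge1/40$. On $E_1$,

$$
a_1\ge\frac{v_1}{v_1+40K},\qquad b_1\le\frac{w_1}{w_1+K/8}. \tag{2}
$$

*Step 2: large log ratios.* On $E_1$, (2) gives $a_1\ge v_1/(4040K)$ and $b_1/a_1\le32320\,w_1/v_1$. We have $\varphi(t)\ge(\log(1/t)-1)_+$ and $\log32320<11$. Therefore

$$
\mathbb E\big[v\,(\log(v/w)-12)_+\big]\lesssim\kappa. \tag{3}
$$

*Step 3: clipped and uncovered responses.* Partition the responses into

$$
A=\{u\le M,\ w\le K\},\qquad A_1=\{u>M,\ w\le K\},\qquad A_2=\{w>K\}.
$$

If $y_1\in A_1$ and $E_1$ holds, then (2) gives $a_1\ge25/26$ and $b_1\le8/9$. Thus $a_1\varphi(b_1/a_1)\ge\frac{25}{26}\varphi(0.93)>0$, and so $K\nu(A_1)\lesssim\kappa$. Also $K\nu(A_2)\le\theta$. Since $v\le4000K$ everywhere and $w\le K$ on $A_1$,

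$$
\mathbb E[v;A^c]+\mathbb E[w;A^c]\lesssim\kappa+\theta. \tag{4}
$$

*Step 4: the Hellinger part.* By Jensen's inequality and Lagrange's identity,

$$
\mathrm{KL}(a\|b)\ge-2\log\sum_j\sqrt{a_jb_j}\ge1-\Big(\sum_j\sqrt{a_jb_j}\Big)^2=\sum_{j<k}\frac{(\sqrt{u_jw_k}-\sqrt{u_kw_j})^2}{UW}.
$$

Let $E_2$ be the event that $\sum_{j\ge3}u_j\le40K$ and $\sum_{j\ge3}w_j\le40K$. It is independent of $(y_1,y_2)$. As in Step 1, it has probability at least $19/20$.

If $E_2$ holds and $y_1,y_2\in A$, then $u_1=v_1$, $u_2=v_2$, $U\le8040K$ and $W\le42K$. There are at least $K^2/4$ pairs $j<k$, so

$$
\kappa\gtrsim\mathbb E\big[(\sqrt{v_1w_2}-\sqrt{v_2w_1})^2;\ y_1,y_2\in A\big]
=2\Big(\mathbb E[v;A]\,\mathbb E[w;A]-\mathbb E[\sqrt{vw};A]^2\Big).
$$

Together with (4), this gives $1-\mathbb E[\sqrt{vw};A]^2\lesssim\kappa+\theta$. Consequently,

$$
\mathbb E(\sqrt v-\sqrt w)^2=2\big(1-\mathbb E\sqrt{vw}\big)\lesssim\kappa+\theta. \tag{5}
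$$

*Step 5: conclusion.* For all $t>0$,

$$
\varphi(t)\lesssim(1-\sqrt t)^2+(\log(1/t)-12)_+ .
$$

Indeed, $\varphi(t)/(1-\sqrt t)^2$ is bounded on $[e^{-13},\infty)$. For $t<e^{-13}$, we have $\varphi(t)\le\log(1/t)\le13(\log(1/t)-12)$.

Put $t=w/v$, multiply by $v$ and take expectations. Then (3) and (5) give (1). ∎

### C.2 Sampling Error

*Proof of Lemma 2.* Fix $z$ and let $r\sim\mu$. Define

$$
Y_j=\log p_r(z)_j-\log G_j,\qquad h_j(t)=t^{-1}\log\mathbb Ee^{tY_j},\qquad \bar p_j=\mathbb E\,p_r(z)_j .
$$

Then $\mathbb EY_j=0$, and $|Y_j|\le2/\beta$ by Lemma 6(a). The function $h_j$ is nondecreasing, and $G_je^{h_j(1)}=\bar p_j$.

Let $t_1=\min\{1,\beta/2\}$. For $|y|\le1$, we have $1+y+y^2/3\le e^y\le1+y+y^2$. For $0\le y\le1/3$, we have $\log(1+y)\ge3y/4$. It follows that

$$
\tfrac14\,t\,\mathbb EY_j^2\le h_j(t)\le t\,\mathbb EY_j^2\qquad(0<t\le t_1).
$$

Hence, with $t_0=t_1/8$,

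$$
h_j(t)\le\tfrac12h_j(t_1)\le\tfrac12h_j(1)\qquad(0<t\le t_0).
$$

Let $\hat G_j$ be the analogue of $G_j$ for $\hat\mu$, and let $\eta=\min\{1,kt_0\}$. By independence of the $k$ draws,

$$
\mathbb E\hat G_j^\eta=G_j^\eta\,e^{\eta h_j(\eta/k)}\le(G_j\bar p_j)^{\eta/2}.
$$

We now use subadditivity of $y\mapsto y^\eta$, its concavity, and Cauchy–Schwarz with $\sum_j\bar p_j=1$:

$$
\mathbb E\,e^{-\eta g_{\hat\mu}/\beta}\le\sum_j\mathbb E\hat G_j^\eta\le K^{1-\eta}\Big(\sum_j\sqrt{G_j\bar p_j}\Big)^{\eta}\le K^{1-\eta}e^{-\eta g_\mu/(2\beta)}.
$$

Jensen's inequality gives

$$
\mathbb Eg_{\hat\mu}\ge\frac{g_\mu}2-\frac{\beta(1-\eta)\log K}{\eta}.
$$

If $\eta=1$, the last term vanishes. If $\eta<1$, then $k\ge8$ forces $t_0=\beta/16$, so $\beta/\eta=16/k$. ∎

*Proof of Lemma 3.* Let $\Lambda=\lceil\log_2(2n)\rceil$. For $1\le l\le\Lambda$, put $\gamma_l=2^{-l}$ and $k_l=\lceil64\log K/\gamma_l\rceil$. Then $44\le k_l\gamma_l\le65\log K$.

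For a tuple $\mathbf r\in\mathcal R^{k_l}$ with empirical distribution $\hat\mu$, define

$$
I_{l,\mathbf r}(z)=\mathbf 1\{g_{\hat\mu}(z)\ge\gamma_l/8\}.
$$

Let $u_l=k_ld+\log(1/(\gamma_l\delta))$. By Lemma 5 and a union bound, with probability at least $1-\delta$, all $l$ and $\mathbf r$ satisfy

$$
\mathbb E_zI_{l,\mathbf r}(z)\le\frac2n\sum_iI_{l,\mathbf r}(z_i)+\frac{2u_l}{n}. \tag{6}
$$

This event does not involve $\mu$.

Now fix $\mu$, $z$ and $l$. Write $g=g_\mu(z)$, $k=k_l$ and $\gamma=\gamma_l$. Draw $\mathbf r=(r_1,\dots,r_k)\sim\mu^k$, and put $P_l(z)=\mathbb E_{\mathbf r}I_{l,\mathbf r}(z)$.

The variables $X_a=L_{r_a}(p_{r_\mu}(z),z)$ are independent, lie in $[0,2]$ and have mean $g$. With $\Sigma=\sum_aX_a$, the definition of Bayes regret gives $g_{\hat\mu}(z)\le\Sigma/k$.

*Lower bound on $P_l$.* Suppose $g\ge\gamma$. Lemma 2 gives $\mathbb Eg_{\hat\mu}\ge g/4$. Moreover, $\mathbb Eg_{\hat\mu}^2\le g^2+2g/k\le2g^2$. Paley–Zygmund then yields

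$$
\mathbf 1\{g\ge\gamma_l\}\le128\,P_l(z). \tag{7}
$$

*Upper bound on $P_l$.* If $I_{l,\mathbf r}(z)=1$, then $\Sigma\ge k\gamma/8\ge4$. In that case,

$$
\sum_{a\ne b}X_aX_b\ge\Sigma^2-2\Sigma\ge\frac{\Sigma^2}2\ge\frac{k^2\gamma^2}{128}.
$$

The left side has mean at most $k^2g^2$, so Markov's inequality gives $P_l(z)\le128g^2/\gamma_l^2$. Summing two geometric series,

$$
\sum_l\gamma_lP_l(z)\le\sum_l\min\Big\{\gamma_l,\frac{(12g)^2}{\gamma_l}\Big\}\le48\,g_\mu(z). \tag{8}
$$

*Summing over scales.* Every $g\in[0,1]$ satisfies $g\le\gamma_\Lambda+\sum_l\gamma_l\mathbf 1\{g\ge\gamma_l\}$. Apply (7), then (6) averaged over $\mathbf r\sim\mu^{k_l}$, and then (8). This gives

$$
\mathbb E_zg_\mu\le\frac1{2n}+\frac{256\cdot48}{n}\sum_ig_\mu(z_i)+\frac{256}{n}\sum_l\gamma_lu_l .
$$

Finally, $\sum_l\gamma_lu_l\le65\Lambda d\log K+2+\log(1/\delta)\lesssim n\Gamma$. ∎

### C.3 Reward Averaging and the Generalisation Bound

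*Proof of Lemma 4.* For every $\mu$ and $i$, we have $g_\mu(z_i)\le\sum_r\mu(r)L_r(q_i,z_i)$. On the event of Lemma 3, it follows that

$$
\mathbb E_zg_\mu(z)\le\sum_r\mu(r)B_r\qquad\text{for every }\mu. \tag{9}
$$

Let $X_{t,r}=L_r(p_{s_t}(z'_t),z'_t)\in[0,2]$ and $\Omega_t=\sum_r\omega_t(r)$. All weights are positive, since $B_r\le2$ on $\mathcal R_0$. Lemma 6(b) gives $\sum_r\mu_t(r)X_{t,r}=g_{\mu_t}(z'_t)$.

The prior $\mu_t$ is determined before $z'_t$ is drawn. By (9),

$$
\mathbb E_{t-1}\Omega_{t+1}=\Omega_t\Big(1+\tfrac14\Big(\mathbb E_zg_{\mu_t}-\sum_r\mu_t(r)B_r\Big)\Big)\le\Omega_t .
$$

Put $u=d+\log(1/\delta)$. By Markov's inequality, $\Omega_{n+1}\le e^u$ with probability at least $1-\delta$.

For $\xi=(X_{t,r}-B_r)/4\in[-1/2,1/2]$, we have $\xi^2\le(X_{t,r}+B_r)/8$. Hence

$$
\log(1+\xi)\ge\xi-\xi^2\ge\frac{X_{t,r}-3B_r}{8}.
$$

Since $\omega_{n+1}(r)\le\Omega_{n+1}$, every $r\in\mathcal R_0$ satisfies $\sum_tX_{t,r}\le3nB_r+8u$.

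We also have $\mathbb E_{t-1}X_{t,r}=\mathcal L_r(s_t)$. By Lemma 5 and a union bound, with probability at least $1-\delta$, every $r\in\mathcal R_0$ satisfies $\sum_t\mathcal L_r(s_t)\le2\sum_tX_{t,r}+4u$. Combining the two bounds proves the lemma. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 3 and 4. If $r\notin\mathcal R_0$, Lemma 6(c) gives $\mathrm{Reg}_r(\hat\pi)\le2<B_r$. If $r\in\mathcal R_0$, convexity and Lemmas 1 and 4 give

$$
\mathrm{Reg}_r(\hat\pi)\le\frac1n\sum_t\mathrm{Reg}_r(\pi^\tau_{s_t})\lesssim\frac1n\sum_t\mathcal L_r(s_t)+T_r(K)\lesssim\hat L_r(q)+\Gamma+T_r(K).\qquad∎
$$

### C.4 Minimax Bounds

*Proof of Theorem 2.* An informed learner can simulate any budgeted learner, which gives the first inequality.

For the second, put $K=C$ and $n_0=\lfloor\min\{n,N/C\}/2\rfloor$. If $n_0=0$, then $1/n+C/N>1/2$, and $\pi_{\rm ref}$ satisfies the bound. Otherwise draw $S$ and $S'$ with $n_0$ groups each. This respects both sampling budgets, and $1/n_0\le4(1/n+C/N)$.

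Build an instance from $S$ as follows. Replace the tag of $x_i$ by $i$, and let the prompt distribution be uniform on the resulting $n_0$ distinct prompts. At the $i$th prompt, let the reference policy be the empirical distribution of the $C$ rollouts in $z_i$. Every atom has mass at least $1/C$, so $r^\star$ has coverage $C$ in this instance, for every realisation of $S$.

On this instance, run an informed learner whose worst-case regret is at most $\mathfrak M_\infty(m)+1/n_0$. Each of its queries concerns a drawn prompt and rollouts drawn at that prompt. Feedback ignores tags, so the budgeted learner can supply the labels.

Define $q_i$ from the informed learner's output at the $i$th prompt, splitting the mass of each response equally among its copies in $z_i$. The vector $p_{r^\star}(z_i)$ arises from the optimal policy of the constructed instance by the same splitting. Hence $\hat L_{r^\star}(q)$ equals the informed learner's regret, and

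$$
\mathbb E\,\hat L_{r^\star}(q)\le\mathfrak M_\infty(m)+1/n_0 .
$$

Apply Theorem 1 with $n_0$ groups and $\delta=1/(2n_0)$. We have $T_{r^\star}(C)=0$. By Lemma 6(c), the failure event contributes at most $3/n_0$ to the expected regret. ∎

*Proof of Theorem 3.* Let $\mathcal X_0=\{0,\dots,D\}$ and $\mathcal Y=\{0,+1,-1\}$. For $\sigma\in\{\pm1\}^D$, let $r_\sigma(i,y)=\mathbf 1\{i\ge1,\ y=\sigma_i\}$. Draw $\sigma$ uniformly.

Call a prompt *dead* if $\pi_{\rm ref}$ always returns $0$ there. Call a prompt with index $i\ge1$ *live* if $\pi_{\rm ref}$ gives mass $1/C$ to each of $\pm1$ and the rest to $0$. In both cases, every $r_\sigma$ has coverage $C$.

At a live prompt, the optimal value is at least $1-\beta\log C\ge3/4$. A policy chosen independently of $\sigma_i$ has average value at most $1/2$. Its average regret there is therefore at least $1/4$.

*Prompts.* For each $i\in[D]$, give mass $a=\min\{1/D,1/(2n)\}$ to one live prompt with index $i$. Put the remaining mass on a dead prompt with index $0$. With probability at least $1/2$, index $i$ is never drawn, and then $\sigma_i$ is uniform given the transcript. The expected regret is at least $Da/8$.

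*Rollouts.* Let $\rho$ be uniform on $[D]\times[2N]$. Make each prompt live independently with probability $a=\min\{1,CD/(4N)\}$, and dead otherwise. Let $H_i$ be the event that some rollout at index $i$ is nonzero.

Until $H_i$ occurs, each prompt with index $i$ has posterior probability at most $a$ of being live. Each rollout there is then nonzero with conditional probability at most $2a/C$. Summing over the at most $N$ rollouts gives

$$
\sum_i\Pr(H_i)\le\frac{2aN}C\le\frac D2 .
$$

On $H_i^c$, all labels at index $i$ concern the response $0$. So $\sigma_i$ is uniform given the transcript and $\pi_{\rm ref}$. At least half of the prompts with index $i$ receive no rollout, and each of these is live with conditional probability $a$. The expected regret is therefore at least

$$
\frac1D\sum_i\Pr(H_i^c)\cdot\frac12\cdot\frac a4\ge\frac a{16}.
$$

The larger of the two lower bounds is at least their average, which proves the theorem. ∎

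### C.5 Special Cases and Deployment

*Proof of Corollary 1.* Draw the samples as in the proof of Theorem 2, and condition on $S$. For each label, choose $i\in[n_0]$ and $j,j'\in[C]$ uniformly and independently, and compare $y_{ij}$ with $y_{ij'}$. Let $\hat r\in\mathcal R$ maximise the likelihood, and set $q_i=p_{\hat r}(z_i)$.

Let $\mathsf H^2(r)=\sum(\sqrt{P_r}-\sqrt{P_{r^\star}})^2$, where $P_r$ is the law of one labelled query. By Markov's inequality for the square root of the likelihood ratio, $r$ is at least as likely as $r^\star$ with probability at most $e^{-m\mathsf H^2(r)/2}$. A union bound and integration give $\mathbb E\,\mathsf H^2(\hat r)\lesssim d/m$.

Put $e_{ij}=(\hat r-r^\star)(x_i,y_{ij})$. Reward differences lie in $[-1,1]$, where the logistic function has slope bounded below. Hence $\mathsf H^2(\hat r)\gtrsim n_0^{-1}\sum_i\mathrm{Var}_j(e_{ij})$.

The range $o_i=\max_je_{ij}-\min_je_{ij}$ satisfies $o_i^2\le2C\,\mathrm{Var}_j(e_{ij})$. Thus $\mathbb E[n_0^{-1}\sum_io_i^2]\lesssim Cd/m$. Lemma 6(a) and Jensen's inequality give

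$$
\mathbb E\hat L_{r^\star}(q)\lesssim\min\Big\{\sqrt{\frac{Cd}m},\ \frac{Cd}{\beta m}\Big\}.
$$

Apply Theorem 1 as in the proof of Theorem 2. ∎

*Proof of Corollary 2.* KL-UCB is an informed learner. Output the uniform mixture of its iterates, and take $\delta=1/(2m)$. The iterates are Gibbs policies of scores in $[0,2]$, so each has regret $O(1)$. Convexity and the cited bound give $\mathfrak M_\infty(m)\lesssim d_E(d+\log m)/(\beta m)+1/m$. Apply Theorem 2. ∎

*Proof of Corollary 3.* Run the conversion with $\mathcal R'$. Given $r\in\mathcal R$, choose $r'\in\mathcal R'$ within distance $1/n$. Lemma 6(a) gives $|L_r(q,z)-L_{r'}(q,z)|\le2/n$ for all $q$ and $z$.

If $r'\notin\mathcal R_0$, the claim follows from Lemma 6(c). Otherwise, Lemma 4 for $r'$ gives $n^{-1}\sum_t\mathcal L_r(s_t)\lesssim\hat L_r(q)+\Gamma$, and we apply Lemma 1 to $r$ itself. The proof of Theorem 2 is unchanged. ∎

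*Proof of Corollary 4.* If $\mathcal R_0$ is empty, use $\pi_{\rm ref}$. Otherwise, at a prompt $x$, choose $t$ uniformly and put $s=s_t$. Define

$$
f(\lambda)=\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}\min\{2000K,\ e^{(s(x,y)-\lambda)/\beta}\}.
$$

Let $\hat f$ be its empirical version from $O(K\log(2n))$ rollouts, and solve $\hat f(\hat\lambda)=1$. Both functions are continuous and nonincreasing. Apply Chernoff bounds at the two points where $f=2$ and $f=1/2$. With probability at least $1-1/n$, we obtain $f(\hat\lambda)\in[1/2,2]$.

Next, draw fresh rollouts and accept each with probability $\min\{1,\ e^{(s(x,y)-\hat\lambda)/\beta}/(2000K)\}$. On the event above, an accepted response has law $\pi_s^\tau(\cdot|x)$ with $e^\tau=2000K/f(\hat\lambda)\in[1000K,4000K]$. The acceptance probability is at least $1/(4000K)$. If $\lceil4000K\log(2n)\rceil$ proposals are all rejected, return a fresh rollout.

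The output law is a mixture that puts weight at least $1-2/n$ on policies covered by Lemma 1. Every other component has regret at most $2$, by the argument of Lemma 6(c). The proof of Theorem 1 therefore applies with an additional term $4/n\lesssim\Gamma$. ∎
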